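# On the second order correction to the distribution of the largest eigenvalue of a Wishart matrix divided by its trace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a real or complex $p\times p$ Wishart matrix with $n$ degrees of freedom and identity covariance, as $p,n\to\infty$ with $p/n\to c<\infty$. Nadler showed that dividing the largest eigenvalue by the average eigenvalue changes its rescaled distribution function by an explicit multiple of the second derivative of the Tracy-Widom distribution, up to an error $o(p^{-2/3})$. His proof uses a Gaussian approximation and a Fourier deconvolution, and needs two regularity assumptions. We give a short proof that uses one Taylor inequality and only the first assumption, a bound on a third derivative. In a separate argument based on log-concavity, we show that on bounded intervals the expansion holds with neither assumption.

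*Keywords:* Scaled largest eigenvalue; Wishart matrices; Tracy-Widom distribution; Log-concavity.

*Subject classification:* 62H10, 62E20, 60B20

## 1. Introduction

Let $\mathbf S_n=\frac1n\sum_{i=1}^n x_ix_i^H$, where the $x_i$ are independent $\mathcal N(\mathbf 0,\mathbf I_{p\times p})$ vectors, either real ($\beta=1$) or complex ($\beta=2$). Write $\ell_1\ge\dots\ge\ell_p$ for the eigenvalues of $\mathbf S_n$, and put

$$T=\frac1p\,\mathrm{Tr}(\mathbf S_n),\qquad U=\frac{\ell_1}{T}.$$

The ratio $U$ replaces $\ell_1$ as a test statistic when the noise level is unknown, for instance in tests for interaction [11] and in signal detection [2]. Exact descriptions of its law are available [5, 22], but they become unwieldy as the dimensions grow.

Throughout, limits are taken as $p,n\to\infty$ with $p/n\to c\in[0,\infty)$. There are constants

$$\mu_{np}\sim\frac{(\sqrt n+\sqrt p)^2}{n},\qquad \sigma_{np}\sim\frac{\sqrt n+\sqrt p}{n}\left(\frac1{\sqrt n}+\frac1{\sqrt p}\right)^{1/3} \tag{1.1}$$

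such that for every real $s$,

$$F_{np}(s):=\Pr\left[\frac{\ell_1-\mu_{np}}{\sigma_{np}}<s\right]\to TW_\beta(s), \tag{1.2}$$

see [10, 12], and [7] for $c=0$. We fix any constants satisfying (1.1) and (1.2), for example those of [8, 15]. The Tracy-Widom distribution function $TW_\beta$ is smooth, its density is positive, and $TW_\beta''$ vanishes at $\pm\infty$. These standard facts follow from its Painlevé II representation [20, 21].

The corresponding distribution function for the ratio,

$$H_{np}(s):=\Pr\left[\frac{U-\mu_{np}}{\sigma_{np}}<s\right],$$

has the same limit [2], but the limit is a poor approximation for moderate $p$. Nadler [16, Theorem 2.1] explained this by the expansion

$$H_{np}(s)-TW_\beta(s)=[F_{np}(s)-TW_\beta(s)]-\frac12\left(\frac{2}{\beta np}\right)\left(\frac{\mu_{np}}{\sigma_{np}}\right)^2TW_\beta''(s)+o(p^{-2/3}). \tag{1.3}$$

He derived it under two assumptions:

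(i) $H_{np}$ is smooth and $|H_{np}'''(s)|\le C$, with $C$ independent of $p$ and $s$.

(ii) $F_{np}'\to TW_\beta'$ and $F_{np}''\to TW_\beta''$.

His proof starts from the independence of $U$ and $T$. It replaces the law of $T$ by a Gaussian using Laplace's method, inverts the resulting convolution in Fourier space, and bounds the remainders by (ii) and a Taylor expansion. He outlined a Fredholm determinant proof of (ii) for $\beta=2$, conjectured (ii) for $\beta=1$, and asked whether (i) can be dispensed with. We know of no other proof of (1.3). Related later work includes a variance adjustment for $U$ by Deo [6], and expansions of $F_{np}-TW_\beta$ by Bornemann [3], which are proved for $\beta=2$ and conditional for $\beta=1$.

Our observation is that there is no need to invert anything. The function $F_{np}$ is an exact average of small shifts of $H_{np}$, and Taylor's formula can be applied directly to that average. Section 2 proves Nadler's theorem in this way, for $\beta=1,2$ and without (ii). That section is complete in itself. Section 3 and the appendix go beyond the theorem. They prove (1.3) on bounded intervals without (i) as well, and show that (ii) holds for both values of $\beta$.

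## 2. A direct proof of the expansion

We drop the subscripts $n,p,\beta$ and set

$$m=\frac{\mu}{\sigma},\qquad \eta=\frac{\beta np}{2},\qquad \delta^2=\frac{m^2}{\eta}.$$

By (1.1), $m\to\infty$ and $\delta^2\sim\frac2\beta(1+\sqrt c)^{4/3}p^{-2/3}$. Eq. (1.3) is therefore the statement

$$F(s)=H(s)+\tfrac12\delta^2\,TW''(s)+o(\delta^2). \tag{2.1}$$

We first record two elementary facts, which need neither (i) nor (ii). Up to a constant factor, the data form a standard Gaussian vector in $\mathbb R^{2\eta}$. Since $T$ depends only on the length of this vector and $U$ only on its direction, they are independent, and $T\sim\chi^2_{2\eta}/(2\eta)$. Put

$$W=\frac1T-1,\qquad D=(m+s)W.$$

The event $UT<\mu+\sigma s$ is the event $(U-\mu)/\sigma<s+D$. Hence, as in [16],

$$F(s)=\mathbb E\,H(s+D). \tag{2.2}$$

Next, the Gamma integral gives $\mathbb E\,T^{-k}=\eta^k/[(\eta-1)\cdots(\eta-k)]$ for $\eta>k$, so that

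$$\mathbb EW=\frac1{\eta-1},\qquad \mathbb EW^2=\frac{\eta+2}{(\eta-1)(\eta-2)},\qquad \mathbb EW^4=\frac{3\eta^2+46\eta+24}{(\eta-1)\cdots(\eta-4)}.$$

Thus, uniformly for bounded $s$,

$$\mathbb ED\sim\frac{\delta^2}{m}=o(\delta^2),\qquad \mathbb ED^2\sim\delta^2,\qquad \mathbb E|D|^3\le(\mathbb ED^4)^{3/4}=O(\delta^3). \tag{2.3}$$

**Theorem 2.1.** *Let $\beta\in\{1,2\}$ and $p,n\to\infty$ with $p/n\to c\in[0,\infty)$. If (i) holds, then (1.3) holds for every real $s$.*

*Proof.* By (i), for all real $s$ and $d$,

$$\left|H(s+d)-H(s)-dH'(s)-\tfrac12d^2H''(s)\right|\le\tfrac16C|d|^3. \tag{2.4}$$

We use this inequality three times.

First take $d=\pm1$. Since $0\le H\le1$, subtracting and adding the two expansions shows that $|H'|$ and $|H''|$ are at most $1+C$.

Next take $d=D$ and average. By (2.2) and (2.3),

$$F(s)=H(s)+\tfrac12\delta^2H''(s)+o(\delta^2). \tag{2.5}$$

In particular $H\to TW$ pointwise, by (1.2).

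Finally take $d=\pm a$, with $a>0$ fixed, and add:

$$\left|H''(s)-\frac{H(s+a)-2H(s)+H(s-a)}{a^2}\right|\le\frac{Ca}{3}. \tag{2.6}$$

Letting $p,n\to\infty$ and then $a\to0$ gives $H''(s)\to TW''(s)$. Substituting this in (2.5) gives (2.1). $\square$

**Remarks.** a) The use of finite differences to control an intermediate derivative is the classical device behind Landau's inequality [13]. It is what makes (ii) unnecessary. The only input from random matrix theory is the limit (1.2), with no rate of convergence.

b) The statement in [16] does not specify uniformity in $s$. Under (i), the error is in fact uniform over the whole real line, as we now check.

For $|s|\le m$ we have $D=\lambda mW$ with $\lambda=1+s/m\in[0,2]$. Averaging (2.4) gives

$$F(s)=H(s)+\tfrac12\lambda^2\delta^2H''(s)+o(\delta^2)$$

uniformly in this range. Distribution functions converging to a continuous distribution function converge uniformly, and $TW''$ is uniformly continuous. So (2.6) gives $H''\to TW''$ uniformly on $\mathbb R$. Also $(\lambda^2-1)TW''(s)\to0$ uniformly for $|s|\le m$, since $TW''$ vanishes at infinity. Hence (2.1) is uniform for $|s|\le m$.

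For $|s|>m$ we have $TW''(s)=o(1)$ uniformly, so it suffices to show $F-H=o(\delta^2)$ there. For $s<-m$ both functions vanish. For $s>m$, note that $\sqrt{\ell_1}$ is an $n^{-1/2}$-Lipschitz function of the standard Gaussian vector above. By Gaussian concentration [14], it exceeds its median by $t$ or more with probability at most $e^{-nt^2/2}$. That median is $(1+o(1))\sqrt\mu$ by (1.2), and $\mu\to(1+\sqrt c)^2\ge1$. Taking $t=1/3$, we get for large $p$

$$1-F(m)=\Pr[\ell_1\ge2\mu]\le e^{-n/18}=o(\delta^2).$$

Eq. (2.1) at $s=m$ then gives $1-H(m)=o(\delta^2)$. By monotonicity, both bounds extend to all $s>m$.

## 3. The expansion without regularity assumptions

Assumption (i) entered only through (2.4). Log-concavity provides a substitute for that inequality. We need two lemmas, which are proved in the appendix.

**Lemma 1.** *Let $G_k$ be distribution functions with log-concave densities $g_k$, such that $G_k\to TW$ pointwise. On any compact interval, $g_k$ is Lipschitz for large $k$, $g_k\to TW'$ uniformly, and $\operatorname{ess\,sup}|g_k'-TW''|\to0$.*

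**Lemma 2.** *There are distribution functions $G=G_{np}$ with log-concave densities $g$, such that $G\to TW$ pointwise and $H-G=O(p^{-5/6})$ uniformly on bounded intervals. Unless $\beta=1$ and $n=p$, one may take $G=H$.*

The idea of combining log-concavity of the ordered eigenvalues with Prékopa's theorem to strengthen convergence to $TW$ is due to Baslingker, Krishnapur and Madiman [1, Theorem 7 and Corollary 6]. Lemma 1 is a combination of known facts, see [4, Proposition 2] and [19, §§24–25]. We apply the idea to the eigenvalues normalized by the trace, and use one more derivative.

**Theorem 3.1.** *Let $\beta\in\{1,2\}$ and $p,n\to\infty$ with $p/n\to c\in[0,\infty)$. Without assuming (i) or (ii), Eq. (1.3) holds uniformly for $s$ in any bounded interval.*

*Proof.* Let $|s|\le b$ and $J=[-b-1,b+1]$. Take $G$ from Lemma 2. By Lemma 1, $g$ is bounded on $J$ uniformly in large $p$, and $\theta:=\operatorname{ess\,sup}_J|g'-TW''|\to0$. We claim that for all real $d$,

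$$\left|H(s+d)-H(s)-d\,g(s)-\tfrac12d^2\,TW''(s)\right|\le\tfrac12\theta d^2+K|d|^3+Kp^{-5/6}, \tag{3.1}$$

where $K$ does not depend on $s$, $d$ or $p$.

For $|d|>1$, each term on the left is at most a constant times $|d|^3$. For $|d|\le1$, replacing $H$ by $G$ costs $O(p^{-5/6})$. The expression inside the absolute value then becomes

$$\int_0^d(d-t)\left[g'(s+t)-TW''(s)\right]dt.$$

The bracket is almost everywhere at most $\theta+|t|\max_J|TW'''|$ in absolute value, which proves (3.1).

Now put $d=D$ in (3.1) and average. Since $p^{-5/6}=o(\delta^2)$, Eqs. (2.2) and (2.3) give (2.1). $\square$

Theorem 3.1 shows that (i) can be dispensed with for bounded $s$. It does not decide whether (i) itself is true. Assumption (ii), on the other hand, follows from the same tools.

**Proposition 3.2.** *In the setting of Theorem 3.1, both limits in (ii) hold uniformly on bounded intervals.*

## Appendix A. Proofs of the lemmas and of Proposition 3.2

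*Proof of Lemma 1.* Fix $a>0$ and let $A_k(s)=[G_k(s+a)-G_k(s)]/a$ be the mean of $g_k$ on $[s,s+a]$. A log-concave function is unimodal, so

$$g_k(s)\ge\min\{A_k(s-a),A_k(s)\}.$$

Letting $k\to\infty$ and then $a\to0$ gives $\liminf g_k(s)\ge TW'(s)>0$ for every $s$. By log-concavity and Jensen's inequality,

$$A_k(s)\ge\int_0^1g_k(s)^{1-t}g_k(s+a)^t\,dt\ge\sqrt{g_k(s)\,g_k(s+a)}.$$

Hence $\limsup g_k(s)\le(\lim A_k(s))^2/TW'(s+a)$, and the right side tends to $TW'(s)$ as $a\to0$. Thus $g_k\to TW'$ pointwise.

The concave functions $\phi_k=\log g_k$ are therefore finite on any given bounded interval for large $k$, and they converge pointwise to $\phi=\log TW'$. Finite concave functions on an open interval are locally Lipschitz, and their pointwise convergence to a finite limit is locally uniform [19, Theorems 10.4 and 10.8]. Wherever $\phi_k'(s)$ exists,

$$\frac{\phi_k(s+a)-\phi_k(s)}a\le\phi_k'(s)\le\frac{\phi_k(s)-\phi_k(s-a)}a.$$

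As $k\to\infty$ and then $a\to0$, both bounds tend to $\phi'(s)$ uniformly on compact intervals. Since $g_k=e^{\phi_k}$ and $g_k'=g_k\phi_k'$, the lemma follows. $\square$

For the remaining proofs we use two classical results. The first is Prékopa's theorem [18, Theorem 6]: every marginal of a log-concave density is log-concave. The second is the joint density of the $r=\min(n,p)$ nonzero eigenvalues [9, Chapter 3]. On $\ell_1>\dots>\ell_r>0$, it is proportional to

$$\prod_{i}\ell_i^{\alpha}\prod_{i<j}(\ell_i-\ell_j)^\beta\,\exp\Big(-\frac{\beta n}{2}\sum_i\ell_i\Big),\qquad \alpha=\frac\beta2(|n-p|+1)-1. \tag{A.1}$$

We have $\alpha\ge0$ except when $\beta=1$ and $n=p$, in which case $\alpha=-\frac12$. We may assume $r\ge3$, and treat the two cases along separate subsequences.

*Proof of Lemma 2.* With $X=(\ell_1-\mu)/\sigma$ we have $(U-\mu)/\sigma=X+(m+X)W$. Since $mW\to0$ in probability, (1.2) and Slutsky's theorem give $H\to TW$.

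*The case $\alpha\ge0$.* The two products in (A.1) are homogeneous, and the exponential depends only on $T$. So the variables $y_i=\ell_i/T$ have density proportional to $\prod y_i^\alpha\prod_{i<j}(y_i-y_j)^\beta$ on the convex set

$$\Big\{y_1>\dots>y_r>0,\ \sum y_i=p\Big\}.$$

Each factor is log-concave there. By Prékopa's theorem $U=y_1$ has a log-concave density, and we take $G=H$.

*The case $\beta=1$, $n=p$.* We restore log-concavity by a change of variables. (A logarithmic substitution serves this purpose for the unnormalized eigenvalues in [17].) We omit the smallest eigenvalue from the trace and use its square root as a coordinate:

$$R=\sum_{i<p}\ell_i,\qquad y_i=\frac{\ell_i}{R}\quad(i<p),\qquad w=\sqrt{\frac{\ell_p}{R}}.$$

The volume element is $2wR^{p-1}\,dR\,dw\,dy_1\cdots dy_{p-2}$, and its factor $w$ cancels the factor $w^{-1}$ coming from $\ell_p^{-1/2}$. The variable $R$ enters through $R^{\eta-1}e^{-pR(1+w^2)/2}$. Integrating it out, we find that $(y,w)$ has density proportional to

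$$(1+w^2)^{-\eta}\prod_{i<j<p}(y_i-y_j)\prod_{i<p}\left(\sqrt{y_i}-\frac{w^2}{\sqrt{y_i}}\right) \tag{A.2}$$

on the convex set $\{y_1>\dots>y_{p-1}>w^2,\ w>0,\ \sum y_i=1\}$.

On this set $w<1$, so $\log(1+w^2)$ is convex. The function $w^2/\sqrt y$ is convex for $y>0$, because its Hessian has nonnegative diagonal entries and determinant $w^2/(2y^3)$. Each factor of the last product is therefore positive and concave, and (A.2) is log-concave. Thus $V=py_1$ has a log-concave density. Let $G$ be the distribution function of $(V-\mu)/\sigma$.

To compare $G$ with $H$, write $U=(1-\rho)V$, where $\rho=\ell_p/(pT)$. Let $v$ be a unit vector orthogonal to $x_2,\dots,x_p$, chosen as a function of these vectors. Then $\ell_p\le v^T\mathbf S_nv=(v^Tx_1)^2/p$, and $v^Tx_1$ is standard normal, so $\mathbb E\ell_p^2\le3p^{-2}$. Like $U$, the variable $\rho$ is independent of $T$, and $\mathbb ET^2\ge1$. Hence $\mathbb E\rho^2\le3p^{-4}$, and Markov's inequality gives $\Pr[\rho>p^{-3/2}]\le3/p$. It follows that

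$$G(s)\le H(s)\le G\left(s+\frac{m+s}{p^{3/2}-1}\right)+\frac3p. \tag{A.3}$$

Since $n=p$, we have $m=O(p^{2/3})$, so the shift in (A.3) is $O(p^{-5/6})$ for bounded $s$. As $H\to TW$ and $TW$ is continuous, (A.3) gives $G\to TW$. By Lemma 1, $g$ is then uniformly bounded on bounded intervals. A second use of (A.3) gives $H-G=O(p^{-5/6})$ there. $\square$

*Proof of Proposition 3.2.* For $\alpha\ge0$ the density (A.1) is log-concave. For $\alpha=-\frac12$, the vector $(\ell_1,\dots,\ell_{p-1},z)$ with $z=\sqrt{\ell_p}$ has density proportional to

$$\prod_{i<j<p}(\ell_i-\ell_j)\prod_{i<p}\left(\sqrt{\ell_i}-\frac{z^2}{\sqrt{\ell_i}}\right)\exp\Big(-\frac p2\Big(z^2+\sum_{i<p}\ell_i\Big)\Big)$$

on the convex set $\{\ell_1>\dots>\ell_{p-1}>z^2,\ z>0\}$. This is log-concave by the computation following (A.2). In both cases Prékopa's theorem shows that $F$ has a log-concave density, so Lemma 1 applies to $F$.

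Finally, substituting $\ell_i=xu_i$ in the integral of (A.1) over $\{\ell_1<x\}$ shows that $\Pr[\ell_1<x]$ is smooth for $x>0$. Thus $F$ is smooth on $s>-m$, and the essential supremum in Lemma 1 is a supremum. $\square$
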